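# Attainable residual norms and sharp breakdown thresholds for flexible restarted FOM(k)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all sequences of positive residual norms that a cycle of flexible FOM(k) can produce when the inner residuals are bounded in the spectral norm over windows of consecutive steps, or over the classes of a partition of the steps. Arithmetic is exact and $k$ is less than the order of the matrix $A$. One scalar recurrence decides whether a breakdown can occur and gives attained bounds for flexible FOM and flexible GMRES. Bounds on single steps are a special case, for which the threshold over all cycle lengths is known to be $1/2$. For windows of $p$ steps it is $\sqrt p\,(p+1)^{-(p+1)/(2p)}$. For matrix preconditioners with $\|I-AM^{-1}\|\le\varepsilon<1$, changed within a cycle only after at least $p$ steps, convergence is guaranteed for all restart lengths and dimensions exactly when $2\varepsilon^2+\varepsilon^p\le1$. We also find the threshold for $q$ such matrices used in any order, and a sufficient condition of optimal order for slowly varying matrices.

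*Mathematics Subject Classification:* 65F10, 65F08.

*Key words and phrases:* flexible FOM, flexible GMRES, variable preconditioner, breakdown, attainable residual norms.

## 1. Introduction

Saad's flexible GMRES (FGMRES) [11] and its Galerkin counterpart, flexible FOM (FFOM), admit a new preconditioner at each step. Given the Arnoldi vector $v_j$, they need only an approximate solution $z_j$ of $Az=v_j$. Both methods can break down before the solution is found, so it is important to know how accurate the $z_j$ must be.

Yun [13] studied this question for the restarted method FFOM(k) under the hypothesis
$$\|Az_j-v_j\|\le\varepsilon\quad\text{for all } j. \tag{1}$$
His main result [13, Theorems 3.3 and 3.4] gives, for each $e\ge1$, a number $f(e)<1/(1+e)$ such that $\varepsilon<f(e)$ excludes breakdown and implies $0\le h_{j+1,j}/\hat h_{jj}<1/e$. This quotient, defined in Section 2, bounds the ratio of successive residual norms. The largest tolerance obtained there is $f(1.8)\approx0.2477$.

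The best results known to us under (1) are those of Güttel and Nyman [7]. They start from an inequality of Güttel and Pearson [9], which goes back to Vuik [12], and derive a sharp FGMRES bound and a corresponding FFOM bound for $\varepsilon\le1/2$. They also show that for $\varepsilon>1/2$ the iteration can stall or break down. A larger tolerance therefore requires more information than (1). In [8] the same authors obtain sufficient conditions when all preconditioners are close to one reference preconditioner that satisfies a field-of-values condition.

In this paper we go beyond these results in two respects. First, we describe all attainable sequences of positive residual norms, and not only the worst one. They are the solutions of $k$ inequalities that are linear in the reciprocal squares of the norms (Theorem 3.3). This is a counterpart, for prescribed inner accuracy, of the theorem of Greenbaum, Pták and Strakoš [5] on GMRES with prescribed eigenvalues.

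Second, the description allows joint bounds on several inner residuals, with (1) as the weakest case. Such bounds hold, for example, when a matrix preconditioner with $\|I-AM^{-1}\|\le\varepsilon$ is used more than once. We obtain an exact breakdown criterion and attained bounds for every order of use (Theorem 3.4). They give three families of sharp thresholds above $1/2$ (Theorems 3.5–3.7), without any reference preconditioner. Theorem 3.8 covers every $\varepsilon<1$ for matrix preconditioners that change at each step, provided that they change slowly. For (1) alone our upper bounds coincide with those of [7], and we do not claim that case of them as new.

We work in exact arithmetic with a system $Ax=b$, where $A\in\mathbb R^{n\times n}$ is nonsingular. We write $(\cdot,\cdot)$ for the Euclidean inner product, $\|\cdot\|$ for the Euclidean and spectral norms, and $\langle\cdots\rangle$ for a linear span. For an index set $J$, the matrices $V_J$ and $Z_J$ have the columns $v_j$ and $z_j$, $j\in J$. All tolerances $\varepsilon$ and $\varepsilon_m$ lie in $(0,1)$.

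## 2. The FFOM(k) algorithm and its residuals

We use the algorithm of [13], with the case of a vanishing subdiagonal entry made explicit.

**Algorithm 2.1: FFOM(k)**

1. Given $x_0$ with $r_0=b-Ax_0\ne0$, put $\beta=\|r_0\|$ and $v_1=r_0/\beta$.
2. For $m=1,\dots,k$:
   - Choose $z_m$, for instance $z_m=M_m^{-1}v_m$.
   - Put $h_{im}=(Az_m,v_i)$ for $i\le m$, $\hat v=Az_m-\sum_{i\le m}h_{im}v_i$ and $h_{m+1,m}=\|\hat v\|$.
   - If $\hat v=0$, put $v_{m+1}=0$ and leave the loop. Otherwise put $v_{m+1}=\hat v/h_{m+1,m}$.
3. For the last step $m$, form $x_m=x_0+Z_mH_m^{-1}\beta e_1$, where $Z_m=[z_1,\dots,z_m]$ and $H_m=(h_{ij})$ is upper Hessenberg of order $m$.
4. Unless $Ax_m=b$, restart from $x_m$.

One pass through items 1–3 is a *cycle*. Whenever $H_m$ is nonsingular, the formula in item 3 defines $x_m$ and $r_m=b-Ax_m$, and $r_m$ is a multiple of $v_{m+1}$. The FGMRES residual $r_m^G$ is the shortest vector of the form $r_0-AZ_my$.

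Step $m$ is *exact* if $H_m$ is nonsingular and $h_{m+1,m}=0$. In that case $r_m=r_m^G=0$. A *breakdown* occurs if $H_m$ is singular. It is *fatal* if also $h_{m+1,m}=0$, since then neither method can continue the cycle.

Givens rotations give $H_m=Q_m^TR_m$, where $Q_m$ is orthogonal with determinant $1$, and $R_m$ is upper triangular with its first $m-1$ diagonal entries positive. As in [13], $\hat h_{mm}$ denotes the last diagonal entry of $R_m$. It has the sign of $\det H_m$.

Put $\xi_0=1$ and
$$\xi_m=-\frac1{h_{m+1,m}}\sum_{i=1}^m\xi_{i-1}h_{im}\qquad\text{if }h_{m+1,m}\ne0. \tag{2}$$
At a fatal breakdown put $\xi_m=0$. Define
$$u_m=\sum_{i=0}^m\xi_iv_{i+1},\qquad w_m=\xi_m^2,\qquad W_m=\sum_{i=0}^mw_i=\|u_m\|^2 .$$
The next lemma is a form of the classical relations between Galerkin and minimal residual methods [1, 2, 3]. Left null vectors of the Hessenberg matrix are used in a similar way in [4].

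**Lemma 2.2.** *Suppose that step $m$ is performed and is not exact. Then*
$$(v_j-Az_j,\,u_m)=\xi_{j-1}\qquad(1\le j\le m), \tag{3}$$
*and $\|r_m^G\|^2=\beta^2/W_m$. The matrix $H_m$ is singular if and only if $w_m=0$. If $w_m>0$, then*
$$\|r_m\|^2=\frac{\beta^2}{w_m},\qquad \left(\frac{h_{m+1,m}}{\hat h_{mm}}\right)^2=\frac{W_{m-1}}{w_m}. \tag{4}$$

*Proof.* Since $h_{j+1,j}\neq0$ for $j<m$, the first $m-1$ columns of $H_m$ are independent. By (2), their orthogonal complement is spanned by $\xi=(\xi_0,\dots,\xi_{m-1})^T$. Hence $H_m$ is singular exactly when $c=\sum_{i\le m}\xi_{i-1}h_{im}$ vanishes. Both when $h_{m+1,m}\ne0$ and at a fatal breakdown, we have $c=-h_{m+1,m}\xi_m$, and $c=0$ is equivalent to $\xi_m=0$. It follows that $(Az_j,u_m)=0$ for $j\le m$, which gives (3).

The range of $AZ_m$ has codimension one in $\langle v_1,\dots,v_{m+1}\rangle$. So $r_m^G$ is the projection of $r_0$ onto $\langle u_m\rangle$. Since $(r_0,u_m)=\beta$, its norm is $\beta/\|u_m\|$.

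If $w_m>0$, then $r_m$ is a multiple of $v_{m+1}$ with $(r_m,u_m)=\beta$, so $\|r_m\|\,|\xi_m|=\beta$. Finally, the last row of $Q_m$ is $\pm\xi^T/\|\xi\|$, so $\hat h_{mm}^2=c^2/W_{m-1}$. □

In particular, (4) gives the estimate used in [13]: in the absence of breakdown,
$$\|r_m\|\le\left|\frac{h_{m+1,m}}{\hat h_{mm}}\right|\,\|r_{m-1}\|. \tag{5}$$

## 3. Convergence and breakdown analysis of FFOM(k)

A *pattern* consists of sets $J_m$ with $m\in J_m\subset\{1,\dots,m\}$ and tolerances $\varepsilon_m$, for $1\le m\le k$, with two properties.

- **(P1)** If $j\in J_m$, then $\varepsilon_j=\varepsilon_m$ and $J_m\cap\{1,\dots,j\}\subset J_j$.
- **(P2)** For some $L_m\subset\{1,\dots,m-1\}$, the set $\{1,\dots,m\}\setminus J_m$ is the disjoint union of the sets $J_i$, $i\in L_m$.

A cycle is *admissible* for the pattern if
$$\|AZ_{J_m}-V_{J_m}\|\le\varepsilon_m \tag{6}$$
at every step performed. Two kinds of pattern will be used.

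*Windows.* Let $J_m=\{j\ge1: m-p<j\le m\}$ and $\varepsilon_m=\varepsilon$. Then $L_m$ consists of the positive numbers among $m-p,m-2p,\dots$. The inner solver may be nonlinear, and (6) can be checked from the Gram matrix of the last $p$ inner residuals. The case $p=1$ is (1).

*Partitions.* Divide the steps into classes, each with its own tolerance, and let $J_m$ consist of the steps $j\le m$ in the class of $m$. Then $L_m$ consists of the latest step before $m$ of each other class that has already occurred. Condition (6) holds if all steps of a class use one matrix $M$ for which $\|I-AM^{-1}\|$ is at most the tolerance of that class. The partition can be read off after the cycle, so the matrices may be selected adaptively.

**Lemma 3.1.** *At each step of an admissible cycle that is not exact,*
$$\sum_{j\in J_m}w_{j-1}\le\varepsilon_m^2W_m. \tag{7}$$

*Proof.* By (3), the vector $(V_{J_m}-AZ_{J_m})^Tu_m$ has the entries $\xi_{j-1}$, $j\in J_m$. By (6), its norm is at most $\varepsilon_m\|u_m\|$. □

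For $J_m=\{m\}$, inequality (7) is the bound $\|r_m^G\|\le\varepsilon_m\|r_{m-1}\|$ of [9, 12]. We now show that there are no further restrictions. This requires interpolation by Hessenberg matrices of bounded norm, and for a single class it is closely related to Lance's theorem on nest algebras [10]. We give a direct construction, because the sets $J_m$ can overlap and we must control the subdiagonal.

**Lemma 3.2.** *Let $l\le k$ and $l<n$. Let $w_0=1$, $w_1,\dots,w_{l-1}>0$ and $w_l\ge0$ be numbers that, with their partial sums $W_m$, satisfy (7) for $1\le m\le l$. Then for every nonsingular $A$ and every $r_0\ne0$ there is an admissible cycle of $l$ steps, none of them exact, that produces these numbers. If $w_l=0$, it ends in a fatal breakdown. For a partition, the cycle can be generated by one nonsingular matrix $M$ per class, with $\|I-AM^{-1}\|$ at most the tolerance of the class.*

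*Proof.* Put $W_{-1}=0$ and $T_i=[W_{i-1},W_i)$, and write $|C|$ for Lebesgue measure. We choose measurable sets $C_1,\dots,C_l$ in turn so that
$$C_m\subset[0,W_m),\qquad |C_m|=w_{m-1}/\varepsilon_m^2,\qquad C_m\cap C_j=\emptyset\quad(j\in J_m,\ j<m),$$
and so that $|C_m\cap T_m|>0$ if $w_m>0$. To see that this is possible, consider the part of $[0,W_m)$ not covered by the sets $C_j$ with $j\in J_m$, $j<m$. It contains $T_m$. By (P1) and (7), its measure is at least
$$W_m-\varepsilon_m^{-2}\sum_{j\in J_m,\ j<m}w_{j-1}\ \ge\ w_{m-1}/\varepsilon_m^2>0 .$$
If $i<j$ both lie in $J_m$, then $i\in J_j$ by (P1). Thus the sets $C_j$, $j\in J_m$, are pairwise disjoint.

In $L^2(0,W_l)$ define
$$\phi_i=(-1)^iw_i^{-1/2}\mathbf 1_{T_i},\qquad \psi_j=(-1)^{j-1}|C_j|^{-1/2}\mathbf 1_{C_j},$$
with $\phi_l=0$ if $w_l=0$. Extend $v_1=r_0/\beta$ to an orthonormal set $v_1,\dots,v_{l+1}$. By Bessel's inequality, the map
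$$\Phi g=\sum_{i=0}^l\Big(\int g\phi_i\Big)v_{i+1}$$
has norm at most one. Put $y_j=\varepsilon_j\Phi\psi_j$ and $z_j=A^{-1}(v_j-y_j)$.

Since $C_j\subset[0,W_j)$, we have $Az_j\in\langle v_1,\dots,v_{j+1}\rangle$. The coefficient of $v_{j+1}$ is $-\varepsilon_j\int\psi_j\phi_j$, which is positive if $w_j>0$ and zero otherwise. So Algorithm 2.1 with these $z_j$ generates the chosen vectors, except that it stops with $h_{l+1,l}=0$ if $w_l=0$. The functions $\psi_j$, $j\in J_m$, are orthonormal, and their indices share the tolerance $\varepsilon_m$. Hence (6) holds.

Let $u=\sum_{i=0}^l(-1)^i\sqrt{w_i}\,v_{i+1}$. Since $\sum_i(-1)^i\sqrt{w_i}\,\phi_i=1$ on $[0,W_l)$,
$$(y_j,u)=\varepsilon_j\int\psi_j=(-1)^{j-1}\sqrt{w_{j-1}}=(v_j,u).$$
Thus $(Az_j,u)=0$ for all $j\le l$. Comparison with (2) gives $\xi_i=(-1)^i\sqrt{w_i}$ whenever $w_i>0$. If $w_l=0$, the first $l$ coefficients of $u$ form a left null vector of $H_l$, so there is a fatal breakdown and $\xi_l=0$.

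For a class $J$ of a partition, let $F=\sum_{j\in J,\,j\le l}y_jv_j^T$. By (6), $\|F\|$ is at most the tolerance of $J$, which is less than one. The matrix $M=(I-F)^{-1}A$ satisfies $I-AM^{-1}=F$ and $M^{-1}v_j=z_j$ for $j\in J$, $j\le l$. □

**Theorem 3.3.** *Let a pattern with $k<n$, a nonsingular matrix $A$ and a vector $r_0\ne0$ be given, and put $\rho_0=\|r_0\|$. Positive numbers $\rho_1,\dots,\rho_k$ are the norms $\|r_1\|,\dots,\|r_k\|$ of an admissible cycle if and only if*
$$\sum_{j\in J_m}\frac1{\rho_{j-1}^2}\le\varepsilon_m^2\sum_{i=0}^m\frac1{\rho_i^2}\qquad(1\le m\le k).$$

*Proof.* Put $w_i=\rho_0^2/\rho_i^2$ and apply Lemmas 2.2, 3.1 and 3.2. □

To find the worst cycle, we take equality in (7). Put $\Omega_{-1}=0$, $\omega_0=\Omega_0=1$, and
$$\Omega_m=\varepsilon_m^{-2}\sum_{j\in J_m}\omega_{j-1},\qquad \omega_m=\Omega_m-\Omega_{m-1}. \tag{8}$$
These numbers depend only on the pattern. If $\omega_0,\dots,\omega_{m-1}>0$, then $\Omega_m>0$, and we put $\sigma_m=\Omega_{m-1}/\Omega_m$. In this case $\omega_m>0$ if and only if $\sigma_m<1$. We put $\sigma_m=0$ for $m\le0$.

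**Theorem 3.4.** *(a) If $\omega_1,\dots,\omega_k>0$, then no admissible cycle breaks down, and at each of its steps*
$$0\le\frac{h_{m+1,m}}{\hat h_{mm}}\le\sqrt{\frac{\sigma_m}{1-\sigma_m}},\qquad
\frac{\|r_m\|^2}{\beta^2}\le\frac1{\omega_m}=\frac{\sigma_1\cdots\sigma_m}{1-\sigma_m},\qquad
\|r_m^G\|^2\le\sigma_m\|r_{m-1}^G\|^2. \tag{9}$$
*If $k<n$, then for every $A$ and $r_0\neq0$ a single admissible cycle attains all these upper bounds for all $m\le k$.*

*(b) Otherwise, let $l$ be the first index with $\omega_l\le0$. If $l<n$, then for every $A$ and $r_0\ne0$ some admissible cycle ends in a fatal breakdown at step $l$.*

*For a partition, the extremal cycles in (a) and (b) can be generated by matrices as in Lemma 3.2.*

*Proof.* (a) At an exact step, $H_m$ is nonsingular and (9) is trivial. Let step $m$ not be exact. Add the inequalities (7) for the indices in $L_m\cup\{m\}$. By (P2), each of $w_0,\dots,w_{m-1}$ occurs once on the left. Doing the same with (8), we obtain
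$$W_{m-1}\le\varepsilon_m^2W_m+\sum_{i\in L_m}\varepsilon_i^2W_i,\qquad
\Omega_{m-1}=\varepsilon_m^2\Omega_m+\sum_{i\in L_m}\varepsilon_i^2\Omega_i. \tag{10}$$
We claim that $\lambda_m=W_m/\Omega_m$ is nondecreasing. If $1=\lambda_0\le\dots\le\lambda_{m-1}$, then (10) gives
$$\varepsilon_m^2W_m\ \ge\ \lambda_{m-1}\Big(\Omega_{m-1}-\sum_{i\in L_m}\varepsilon_i^2\Omega_i\Big)=\lambda_{m-1}\varepsilon_m^2\Omega_m ,$$
which proves the claim. Consequently
$$W_{m-1}/W_m\le\sigma_m,\qquad w_m=\lambda_m\Omega_m-\lambda_{m-1}\Omega_{m-1}\ge\lambda_m\omega_m\ge\omega_m>0 .$$
Lemma 2.2 now excludes breakdown and gives the upper bounds in (9).

For the sign of $\hat h_{mm}$, let $0<\theta\le1$. The vectors $\theta z_j+(1-\theta)A^{-1}v_j$ generate the same $v_j$ and form an admissible cycle with Hessenberg matrix $\theta H_m+(1-\theta)I$. This matrix is therefore nonsingular for all $\theta\in[0,1]$. Hence $\det H_m>0$ and $\hat h_{mm}>0$.

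Equality in (9) follows from Lemma 3.2 with $w_m=\omega_m$.

(b) The numbers $\omega_0,\dots,\omega_{l-1},0$ satisfy (7), because $\omega_l\le0$. Apply Lemma 3.2. □

Dividing the equation in (10) by $\Omega_{m-1}$ gives
$$\frac{\varepsilon_m^2}{\sigma_m}=1-\sum_{i\in L_m}\varepsilon_i^2\,\sigma_{i+1}\cdots\sigma_{m-1}, \tag{11}$$
where an empty product equals one. For $J_m=\{m\}$, equation (8) reduces to $\sigma_m=\varepsilon_m^2/(1-\sigma_{m-1})$, the recurrence of [7, Proposition 3.2].

We now derive explicit thresholds, writing $t=\varepsilon^2$. We call an event *possible* if there is a $k$ such that, for every nonsingular $A$ of order $n>k$ and every $r_0\ne0$, it occurs within $k$ steps of some cycle satisfying the stated hypotheses.

The first result has the form of the main theorem of [13]. For an integer $p\ge1$, let
$$\tau_p=\sqrt{(p+1)^{1/p}-1}\le1,\qquad f_p(e)=\sqrt{\frac1{1+e^2}-\frac1{(1+e^2)^{p+1}}}.$$

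**Theorem 3.5.** *Let $e\ge\tau_p$. Suppose that $\|AZ_J-V_J\|\le\varepsilon$ for every set $J$ of at most $p$ consecutive steps.*

*(a) If $\varepsilon\le f_p(e)$, then there is no breakdown, and*
$$0\le\frac{h_{m+1,m}}{\hat h_{mm}}<\frac1e,\qquad \|r_m\|<\frac{\beta}{e\,(1+e^2)^{(m-1)/2}}.$$

*(b) If $\varepsilon>f_p(e)$, then a fatal breakdown or a step with $h_{m+1,m}/\hat h_{mm}>1/e$ is possible.*

*(c) A fatal breakdown is possible if and only if $\varepsilon>f_p(\tau_p)=\sqrt p\,(p+1)^{-(p+1)/(2p)}$.*

*Proof.* For windows, (8) reads $t\Omega_m=\Omega_{m-1}-\Omega_{m-p-1}$, with $\Omega_i=0$ for $i<0$. Thus
$$\sigma_m=\frac t{1-\sigma_{m-1}\cdots\sigma_{m-p}}. \tag{12}$$
Let $g(x)=x(1-x^p)$ and $s=1/(1+e^2)$, so that $f_p(e)^2=g(s)$. On $[0,1]$, the function $g$ increases up to its maximum at $(p+1)^{-1/p}=1/(1+\tau_p^2)$, and this point is at least $s$.

If $t\le g(s)$, induction in (12) gives $\sigma_m<t/(1-s^p)\le s$. Theorem 3.4(a) then proves (a).

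For (b) and (c), continue the recurrence indefinitely. If some $\omega_m\le0$, Theorem 3.4(b) gives a fatal breakdown. Otherwise all $\sigma_m<1$, and induction in (12) shows that they are nondecreasing. Their limit $\bar s\le1$ satisfies $g(\bar s)=t$. This cannot happen if $t>\max_{[0,1]}g=f_p(\tau_p)^2$, which together with (a) proves (c). If $t>g(s)$, it forces $\bar s>s$. Then $\sigma_m>s$ for some $m$, and the extremal cycle of Theorem 3.4(a) proves (b). □

For $p=1$ and $e\ge1$ we have $f_1(e)=e/(1+e^2)\ge1/(1+e)>f(e)$. So Theorem 3.5 contains Theorems 3.3 and 3.4 of [13], as well as the threshold $1/2$ of [7].

Next we consider preconditioners that are kept for several steps. There is no restriction on their number or on how much they differ from each other.

**Theorem 3.6.** *Suppose that the cycle is divided into blocks of consecutive steps, each of length at least $p$ except possibly the last. Suppose that each block uses one matrix $M$ with $\|I-AM^{-1}\|\le\varepsilon$. If*
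$$2\varepsilon^2+\varepsilon^p\le1, \tag{13}$$
*then there is no breakdown, and*
$$\frac{\|r_m\|^2}{\beta^2}\le\frac{\varepsilon^{m+1}}{1-\varepsilon^2}<1\qquad(m\ge1).$$
*If (13) fails, then a fatal breakdown is possible.*

*Proof.* Use the partition into blocks. Consider a block that starts at step $d+1$. Assume that $\omega_0,\dots,\omega_d>0$, and write $\sigma=\sigma_d$, so that $\omega_d=(1-\sigma)\Omega_d$.

Inside the block, (8) gives $t\Omega_{d+1}=\omega_d$, and $t\omega_{d+i}=\omega_{d+i-1}$ for $i\ge2$. Hence
$$\omega_{d+i}=t^{-i}(1-t-\sigma)\,\Omega_d=t^{-i}\Big(1-\frac t{1-\sigma}\Big)\omega_d\qquad(i\ge1). \tag{14}$$
Summation gives $(1-t)\Omega_{d+i}=\sigma\Omega_d+\omega_{d+i}$. Therefore, if $\sigma<1-t$,
$$\frac{1-t}{1-\sigma_{d+i}}=1+\frac{\sigma t^i}{1-t-\sigma}. \tag{15}$$

Assume (13). Then $t<1/2$ and $t^p\le(1-2t)^2$. If $\sigma\le1/2$, the numbers in (14) are positive. Moreover, for $i\ge p$ the right side of (15) is at most $1+t^p/(1-2t)\le2(1-t)$, so $\sigma_{d+i}\le1/2$. Since $\sigma_0=0$, induction shows that every block starts with $\sigma\le1/2$ and that all $\omega_m$ are positive.

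The factor $1-t/(1-\sigma)$ in (14) equals $1-t$ in the first block. In the other blocks it is at least $1-2t\ge\varepsilon^p$. If $c$ blocks precede the one containing step $m$, then $cp\le m-1$, and
$$\omega_m\ge(1-t)\,t^{-m}\varepsilon^{cp}\ge(1-t)\,\varepsilon^{-m-1}.$$
Theorem 3.4(a) gives the stated bound, which is at most $t/(1-t)<1$.

Now let (13) fail. Decreasing $\varepsilon$ only strengthens the hypothesis on the matrices, so we may assume that $t<1/2$ while (13) still fails. Take blocks of length exactly $p$, and suppose that $\omega_m>0$ for all $m\ge1$. By (14), $\sigma_{cp}<1-t$ for all $c$. By (15), $\sigma_{(c+1)p}$ is an increasing function of $\sigma_{cp}$, and $\sigma_p=t>\sigma_0$. So $\sigma_{cp}$ increases to a limit $s$.

Clearing denominators in (15) and passing to the limit gives $(s-t)(1-t-s)=t^ps(1-s)$. Equivalently,
$$t(1-t)=(1-t^p)\,s(1-s).$$
Since $s(1-s)\le1/4$, this implies $t^p\le(1-2t)^2$, which is (13). This contradiction shows that some $\omega_m\le0$, and Theorem 3.4(b) applies. □

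In some applications a few fixed preconditioners are available; see [6]. The next theorem allows them to be used in any order. For an integer $q\ge1$, let
$$g_q(x)=\frac x{1+x+\dots+x^{q-1}},\qquad \gamma_q=\max_{0\le x\le1}\sqrt{g_q(x)} .$$
Then $\gamma_1=1$, $\gamma_2=1/\sqrt2$ and $\gamma_3=1/\sqrt3$. Also $\gamma_q>1/2$ for every $q$, since $g_q(1/2)>1/4$.

**Theorem 3.7.** *Suppose that the cycle uses at most $q$ different matrices $M$, each with $\|I-AM^{-1}\|\le\varepsilon$.*

*(a) Let $\varepsilon<\gamma_q$, and let $s\in(0,1)$ be the smallest positive solution of $g_q(s)=\varepsilon^2$. Then there is no breakdown, and*
$$\|r_m\|^2\le\frac{s^m}{1-s}\,\beta^2,\qquad \|r_m^G\|^2\le s\,\|r_{m-1}^G\|^2 .$$
*For the cyclic order, the attained factors $\sigma_m$ in (9) tend to $s$. So no smaller rate is valid for all $m$ and $n$.*

*(b) If $\varepsilon>\gamma_q$, then a fatal breakdown is possible with the cyclic order.*

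*Proof.* Partition the steps according to the matrix used. Then $L_m$ has at most $q-1$ elements. In case (a), suppose that $\sigma_i\le s$ for $i<m$. By (11),
$$\frac t{\sigma_m}\ge1-t\sum_{i\in L_m}s^{m-1-i}\ge1-t\sum_{i=0}^{q-2}s^i=\frac ts .$$
Hence $\sigma_m\le s$ for all $m$, and Theorem 3.4(a) gives the bounds.

For the cyclic order and any $\varepsilon$, equation (11) reads
$$\frac t{\sigma_m}=1-t\sum_{i=0}^{\min(q,m)-2}\ \prod_{j=1}^{i}\sigma_{m-j}.$$
Suppose that all $\omega_m$ are positive. Induction shows that the $\sigma_m$ are nondecreasing, and their limit $\bar s\in(0,1]$ satisfies $g_q(\bar s)=t$. In case (a) we also have $\bar s\le s$, so $\bar s=s$. In case (b) no such $\bar s$ exists, so some $\omega_m\le0$ and Theorem 3.4(b) applies. □

Finally, identity (3) also handles matrices that change at every step. As in [8], earlier perturbations are controlled by a geometric series. Here only consecutive matrices are compared, so they need not stay close to a fixed one.

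**Theorem 3.8.** *Suppose that $z_j=M_j^{-1}v_j$, where*
$$\|I-AM_j^{-1}\|\le\varepsilon,\qquad \|AM_{j+1}^{-1}-AM_j^{-1}\|\le\delta,\qquad \sqrt\varepsilon+\sqrt\delta\le1 .$$
*Then there is no breakdown, $\|r_m^G\|^2\le\varepsilon\|r_{m-1}^G\|^2$, and $\|r_m\|^2\le\beta^2\varepsilon^m/(1-\varepsilon)$.*

*Proof.* We may assume that step $m$ is not exact. Put $F_j=I-AM_j^{-1}$ and $u_{-1}=0$, so that $\xi_{j-1}v_j=u_{j-1}-u_{j-2}$. By (3) and summation by parts,
$$\|u_{m-1}\|^2=\sum_{j=1}^m\xi_{j-1}(F_jv_j,u_m)=\Big(F_mu_{m-1}+\sum_{j=1}^{m-1}(F_j-F_{j+1})u_{j-1},\ u_m\Big).$$
With $\nu_j=\|u_{j-1}\|/\|u_j\|$, this gives
$$\nu_m\le\varepsilon+\delta\sum_{j=1}^{m-1}\nu_j\cdots\nu_{m-1}.$$
If $\nu_j\le\sqrt\varepsilon$ for $j<m$, then
$$\nu_m\le\varepsilon+(1-\sqrt\varepsilon)^2\frac{\sqrt\varepsilon}{1-\sqrt\varepsilon}=\sqrt\varepsilon .$$
By induction, $W_{m-1}\le\varepsilon W_m$. Hence $w_m\ge(1-\varepsilon)W_m\ge(1-\varepsilon)\varepsilon^{-m}$, and Lemma 2.2 completes the proof. □

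Table 1 lists the constants of Theorems 3.5–3.7. Its first row may be compared with the value $f(1.8)\approx0.2477$ of [13], and the other rows with the threshold $1/2$ of [7].

| $p$ or $q$ | 1 | 2 | 3 | 4 | 5 | limit |
|---|---|---|---|---|---|---|
| windows, $f_p(1.8)$ | 0.4245 | 0.4719 | 0.4824 | 0.4849 | 0.4855 | 0.4856 |
| windows, $f_p(\tau_p)$ | 0.5 | 0.6204 | 0.6874 | 0.7314 | 0.7631 | 1 |
| blocks, equality in (13) | 0.5 | 0.5774 | 0.6180 | 0.6436 | 0.6610 | 0.7071 |
| $q$ matrices, $\gamma_q$ | 1 | 0.7071 | 0.5774 | 0.5263 | 0.5107 | 0.5 |

TABLE 1: Sharp tolerances, rounded to four decimals

These results on a single cycle have the following consequences for the restarted method.

**Corollary 3.9.** *(a) Fix a pattern with $k<n$, and allow the preconditioners to be renewed at each restart. FFOM(k) converges without breakdown for every sequence of admissible cycles if and only if $\omega_1,\dots,\omega_{k-1}>0$ and $\omega_k>1$. The worst reduction factor per cycle is then exactly $\omega_k^{-1/2}$.*

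*(b) FFOM(k) converges without breakdown for every $k$ if each cycle satisfies the hypotheses of Theorem 3.6 with (13). The same holds if each cycle satisfies those of Theorem 3.5(a) with a fixed $e\ge1$, and then $\|r_m\|<\|r_{m-1}\|/e$ at every step.*

*(c) If each cycle satisfies the hypotheses of Theorem 3.5(a), 3.7(a) or 3.8 with fixed constants, then FFOM(k) converges without breakdown whenever $s^k+s<1$. Here $s$ is $1/(1+e^2)$, the number $s$ of Theorem 3.7, or $\varepsilon$, respectively.*

*Proof.* Part (a) follows from Theorem 3.4, since the extremal cycle exists for every initial residual. In (b) and (c), the bounds already proved give a reduction factor less than one that is the same for all cycles. For windows in (b), we use that $\omega_k$ is a fixed number greater than $e^2(1+e^2)^{k-1}\ge1$. The stepwise estimate follows from (5). □

## 4. Numerical examples

The figures in this section are evaluations of the formulas above, not results of experiments.

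**Example 4.1.** Let $k=20$, as in [13], and let $n>20$. Suppose that every preconditioner is a matrix with $\|I-AM^{-1}\|\le0.6$, so that $t=0.36$.

For two alternating matrices, (8) gives $\omega_2=(1-2t)/t^2$, and $t(\omega_m+\omega_{m-1})=\omega_{m-1}$ for $m\ge3$. For one or two blocks we use (14). For three matrices in cyclic order, (11) gives $\sigma_1=0.36$, $\sigma_2=0.5625$, $\sigma_3\approx0.823$ and $\sigma_4\approx1.047$. With a new matrix at each step, the first three values are the same and $\sigma_4\approx2.03$.

Table 2 shows the exact worst cases. Hypothesis (1) alone does not distinguish its five rows.

| use of preconditioners | $\omega_{20}$ | largest $\Vert r_{20}\Vert/\Vert r_0\Vert$ |
|---|---|---|
| one matrix | $(1-t)/t^{20}$ | $4.57\times10^{-5}$ |
| two matrices, ten steps each | $(1-2t)/t^{20}$ | $6.91\times10^{-5}$ |
| two matrices, alternating | $(1-2t)(1-t)^{18}/t^{20}$ | $3.84\times10^{-3}$ |
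| three matrices, cyclic | – | fatal breakdown at step 4 |
| a new matrix at each step | – | fatal breakdown at step 4 |

TABLE 2: Worst cases for Example 4.1

**Example 4.2.** Theorem 3.8 applies whenever $\delta\le(1-\varepsilon)^2/4$. We construct a fatal breakdown with $\delta\le112(1-\varepsilon)^2$ for a sequence of values $\varepsilon\to1$. This shows that the order $(1-\varepsilon)^2$ is optimal.

Let $n=k\ge16$, $A=I$, $r_0=e_1$, $\alpha=1-1/k$ and $\varepsilon=\sqrt\alpha$. Let $S$ be the shift with $Se_i=e_{i+1}$ for $i<k$ and $Se_k=0$. Put
$$E=\alpha S+\mu\,e_1[1,\dots,1],\qquad \mu=\frac1{k(1-\alpha^k)}\le\frac2k .$$
Then $E$ fixes the vector $(1,\alpha,\dots,\alpha^{k-1})^T$. For $y\in\mathbb R^k$,
$$\|Ey\|^2\le\alpha^2\|y\|^2+\mu^2\Big(\sum_iy_i\Big)^2, \tag{16}$$
and in particular $\|E\|^2\le1+4/k\le5/4$.

Let $d_{ij}=50|i-j|/k^2$, and let $D_j$ be the diagonal matrix with entries $(1+d_{ij})^{-1/2}$, $1\le i\le k$. We have
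$$\sum_{i=1}^k\frac1{1/k+d_{ij}}\le k+2\int_0^k\frac{dx}{1/k+50x/k^2}=k+\frac{\ln51}{25}\,k^2<0.22\,k^2 .$$
By the Cauchy–Schwarz inequality, the last term of (16) is at most $0.88\sum_i(1/k+d_{ij})y_i^2$. Since $0.88<\alpha$, it follows that
$$\|Ey\|^2\le\alpha\sum_i(1+d_{ij})y_i^2=\alpha\|D_j^{-1}y\|^2 .$$
Thus $F_j=ED_j$ satisfies $\|F_j\|\le\varepsilon$. Since $\|D_{j+1}-D_j\|\le25/k^2$ and $1/k\le2(1-\varepsilon)$, we also have
$$\|F_{j+1}-F_j\|\le28/k^2\le112(1-\varepsilon)^2 .$$

Take $M_j=(I-F_j)^{-1}$. Because $F_je_j=Ee_j$, Algorithm 2.1 generates $v_j=(-1)^{j-1}e_j$ for $j\le k$. The matrix $H_k$ is similar to the singular matrix $I-E$, and $h_{k+1,k}=0$. So the cycle ends in a fatal breakdown.

## 5. Concluding Remarks

For $k<n$, the inequalities of Theorem 3.3 contain everything that condition (6) implies about positive FFOM residual norms. The threshold $1/2$ for hypothesis (1) is the limiting case of an unrestricted number of preconditioners that may change arbitrarily at each step. For matrices with $\|I-AM^{-1}\|\le\varepsilon$, limiting their number or keeping each one for two or more steps raises the threshold, to the exact values in Theorems 3.6 and 3.7. The breakdowns that we construct are fatal, so the breakdown thresholds are sharp for FGMRES as well.

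Two questions are left open. Theorem 3.8 is optimal in order as $\varepsilon\to1$, but we have not determined the best constant. Also, Corollary 3.9(a) allows new preconditioners at each restart. If the same matrices must serve in all cycles, our upper bounds and breakdown thresholds remain valid, but the worst factor per cycle need not be attained repeatedly.

## References

[1] P. N. Brown, *A theoretical comparison of the Arnoldi and GMRES algorithms*, SIAM J. Sci. Statist. Comput. **12** (1991), 58–78.

[2] J. Cullum and A. Greenbaum, *Relations between Galerkin and norm-minimizing iterative methods for solving linear systems*, SIAM J. Matrix Anal. Appl. **17** (1996), 223–247.

[3] M. Eiermann and O. G. Ernst, *Geometric aspects of the theory of Krylov subspace methods*, Acta Numer. **10** (2001), 251–312.

[4] J. van den Eshof and G. L. G. Sleijpen, *Inexact Krylov subspace methods for linear systems*, SIAM J. Matrix Anal. Appl. **26** (2004), 125–153.

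[5] A. Greenbaum, V. Pták and Z. Strakoš, *Any nonincreasing convergence curve is possible for GMRES*, SIAM J. Matrix Anal. Appl. **17** (1996), 465–469.

[6] C. Greif, T. Rees and D. B. Szyld, *GMRES with multiple preconditioners*, SeMA J. **74** (2017), 213–231.

[7] S. Güttel and L. Nyman, *Flexible GMRES converges in two phases*, arXiv:2604.27971 (2026).

[8] S. Güttel and L. Nyman, *An Elman-type bound for flexible GMRES*, arXiv:2612.06045 (2026).

[9] S. Güttel and J. W. Pearson, *fastGMRES: Robust randomized GMRES via flexible GMRES*, arXiv:2506.18408 (2025).

[10] E. C. Lance, *Some properties of nest algebras*, Proc. London Math. Soc. (3) **19** (1969), 45–68.

[11] Y. Saad, *A flexible inner-outer preconditioned GMRES algorithm*, SIAM J. Sci. Comput. **14** (1993), 461–469.

[12] C. Vuik, *New insights in GMRES-like methods with variable preconditioners*, J. Comput. Appl. Math. **61** (1995), 189–204.

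[13] J. H. Yun, *Performance analysis of a flexible restarted FOM(k) algorithm*, Bull. Korean Math. Soc. **34** (1997), 667–678.
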